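\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[toc,page]{appendix}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\htheta}{\hat{\theta}}

\title{The Fourth-Order Rate of Universal Variable-to-Fixed Length Coding of Finite-Alphabet Exponential Families, with Proper and Non-Proper Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal variable-to-fixed (V-F) length coding of memoryless sources from a $d$-dimensional exponential family on a finite alphabet. The parameter set is compact, with nonempty interior and a boundary of measure zero, and performance is measured by the $\epsilon$-coding rate of the first parsed segment. For proper dictionaries of size $M$, Iri and Kosut determined the minimax rate up to $o(\ln\ln M/\ln M)$. We determine it up to $o(1/\ln M)$. The fourth-order coefficient is the root of an explicit integral equation, which has an extra factor for one-parameter lattice families such as binary sources. We also treat non-proper dictionaries and show that their first three terms are the same. We characterize their fourth-order coefficient through an optimization problem for a known source. This coefficient is strictly smaller whenever the interior of the parameter set contains a sufficiently biased source.
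\end{abstract}

\section{Introduction}

A variable-to-fixed (V-F) length code cuts the source stream into segments taken from a dictionary of $M$ words, and replaces each segment by its index. All indices have the same length, so a good dictionary is one that produces long segments. The dictionary must be \emph{complete}, so that every stream begins with one of its words. It is usually also required to be \emph{proper}, so that this word is unique.

For a known memoryless source, Tunstall's dictionary \cite{tunstall} has the largest mean segment length among proper dictionaries. Its precise asymptotics were obtained by renewal theory and analytic methods in \cite{savariGallager,drmota}. Universal dictionaries, which stop a segment when its probability under a mixture or composite source becomes small, were developed in \cite{lawrence,kt,tjalkens,viswer}. Large deviations of the compression ratio were studied in \cite{merhav}. For known sources, Tunstall's code can be improved upon by relaxing properness; see \cite{savari} on plurally parsable dictionaries and \cite{yamamoto} on almost instantaneous codes.

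The work closest to ours is that of Iri and Kosut \cite{ik}. They considered the $\epsilon$-coding rate, which is the $(1-\epsilon)$-quantile of the compression ratio of the first segment. For proper dictionaries and a $d$-dimensional exponential family, they showed that the minimax rate is
\begin{equation}\label{threeTerms}
\bar R_M(\theta)=H+\sigma\sqrt{\frac{H}{\ln M}}\,Q^{-1}(\epsilon)+\frac d2H\frac{\ln\ln M}{\ln M}
\end{equation}
up to $o(\ln\ln M/\ln M)$. Here $H$ and $\sigma^2$ are the entropy and varentropy of the source with parameter $\theta$, and $Q$ is the Gaussian tail function. Their proofs place the remainder between $-O(\ln\ln\ln M/\ln M)$ and $O(1/\ln M)$. The lower bound comes from a reduction to fixed-to-variable prefix codes \cite{merhav,kosut}. They left the behavior of non-proper codes open. A lossy counterpart of their achievability result appears in \cite{iri}, but we know of no later sharpening of the lossless theorem. Constant-order terms are known for fixed-length coding of a single source \cite{strassen,hayashi}.

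In this work we find the next term for both proper and non-proper dictionaries. We assume a finite alphabet and a compact parameter set $\Theta$ with nonempty interior and a boundary of measure zero. For a continuous function $c$, we show that the rate $\bar R_M(\theta)+c(\theta)/\ln M$ can be attained on all of $\Theta$ for large $M$ if
\begin{equation}\label{introIntegral}
\int_\Theta\frac{A(\theta)}{H(\theta)}\,\kappa_0(\theta)\,e^{-c(\theta)/H(\theta)}\,d\theta<1,
\end{equation}
and cannot be attained if the integral exceeds $1$. The function $\kappa_0$ is an explicit tilt of the Jeffreys density. The class of dictionaries enters only through the factor $A$, which we call the branching cost.

For proper dictionaries on $k$ letters, $A=k-1$, except in one-parameter lattice families. There $A=(k-1)\sinh(h/2)/(h/2)$, where $h$ is the span of the self-information. For non-proper dictionaries we give a variational formula for $A$ and explicit positive bounds. Hence dropping properness does not change the first three terms, which answers the question of \cite{ik} for their performance criterion. It does lower the fourth term when the interior of $\Theta$ contains a sufficiently biased source.

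Our code follows a mixture tree of the kind used in \cite{kt,tjalkens,viswer}, and ends each segment with a small dictionary designed for a known source. Our converse averages the overflow constraints over the surfaces on which the target segment length is an integer, and charges each dictionary word only once. Both arguments use Laplace's approximation of mixtures, as in \cite{clarke}, together with Edgeworth expansions and renewal theory.

Section \ref{sec:problem} fixes the model. Section \ref{sec:cost} defines the branching cost, Section \ref{sec:code} describes the code, and Section \ref{sec:main} states the main theorem. After the preliminary results of Section \ref{sec:prelim}, we prove achievability in Section \ref{sec:ach} and the converse in Section \ref{sec:conv}. Section \ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

Let the alphabet $\mathcal X$ have $k\ge2$ letters, let $d\ge1$, and let the values of $\tau:\mathcal X\to\mathbb R^d$ affinely span $\mathbb R^d$. The source $X_1,X_2,\dots$ is i.i.d.\ with law
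\[
p_\theta(x)=\exp\big(\langle\theta,\tau(x)\rangle-\psi(\theta)\big),\qquad\theta\in\Theta .
\]
Throughout, $\Theta\subset\mathbb R^d$ is compact, has nonempty interior, and has a boundary of Lebesgue measure zero. Fix a closed ball $\Theta^+$ that contains $\Theta$ in its interior. On this ball, $0<p_{\min}\le p_\theta(x)\le p_{\max}<1$. Logarithms are natural, $C$ denotes a positive constant that may change from line to line, and we often omit the argument $\theta$.

Let $J=\nabla^2\psi$ be the Fisher information matrix, which is positive definite. Put $Y=-\ln p_\theta(X_1)$ and $W_n=-\ln p_\theta(X^n)$. Let $H$, $\sigma^2$ and $\mu_3$ be the mean, variance and third central moment of $Y$. Then
\begin{equation}\label{gradH}
\sigma^2=\theta^{\mathsf T}J\theta,\qquad\nabla H=-J\theta .
\end{equation}
Let $\bar P(y)=\PP_\theta(Y>y)$ for $y>0$, and $\bar P(y)=0$ otherwise. Note that $\int\bar P(y)\,dy=H$ and $\int e^y\bar P(y)\,dy=k-1$.

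We call the family \emph{lattice} if $d=1$ and the differences $\tau(x)-\tau(x')$ generate a discrete group $\Delta\mathbb Z$, $\Delta>0$. In that case we fix a letter $x_0$ and, for $\theta\ne0$, put
\[
h=|\theta|\Delta,\qquad\alpha=\frac{-\ln p_\theta(x_0)}{h},\qquad\lambda=\frac{\sinh(h/2)}{h/2}.
\]
Thus $W_n\in h(n\alpha+\mathbb Z)$. Differentiation in $\theta$ gives
\begin{equation}\label{alphaPrime}
\alpha'=H\cdot(1/h)'\ne0 .
\end{equation}
All other families, including all those with $d\ge2$, are \emph{non-lattice}. For them we put $h=0$ and $\lambda=1$.

In a lattice family, we call $\theta\neq0$ \emph{regular} if $\alpha$ is irrational. In a non-lattice family, we call $\theta$ regular if $Y$ is not supported on an arithmetic progression. In both cases, the values of $Y$ at a regular point are not all integer multiples of one number. Almost every $\theta$ is regular. For lattice families this follows from (\ref{alphaPrime}). For non-lattice families with $d=1$, only $\theta=0$ is irregular. For $d\ge2$, the irregular points lie in countably many hyperplanes.

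A \emph{dictionary} $\D$ is a finite set of nonempty words such that every infinite sequence has a prefix in $\D$. We consider two classes: the \emph{proper} class, in which no word is a prefix of another, and the \emph{general} class of all dictionaries. Let $\ell_\D$ be the length of the longest word of $\D$ that is a prefix of the source stream. No other parsing rule gives a longer first segment. Fix $0<\epsilon<1$, write
\[
L=\ln M,\qquad z=Q^{-1}(\epsilon),
\]
and let $\varphi$ be the standard normal density. Following \cite{ik}, we define the $\epsilon$-coding rate of a dictionary with at most $M$ words as
\begin{equation}\label{rate}
R_M(\D,\theta)=\inf\Big\{R:\PP_\theta\Big(\frac L{\ell_\D}\ge R\Big)\le\epsilon\Big\}
=\frac{L}{\max\{n:\PP_\theta(\ell_\D\ge n)\ge1-\epsilon\}} .
\end{equation}

\section{Branching Cost}\label{sec:cost}

Near the end of a long segment, the parameter is almost known. What remains is to decide how far to prolong the segment when each extra word has a price. This section defines the value of that problem for a fixed $\theta\ne0$.

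In the proper class, a \emph{tail} is a proper dictionary or the set consisting of the empty word alone. In the general class, a tail is any finite set of words that contains the empty word. The longest match length $\ell_\E$ of a tail $\E$ is defined as before.

For a dictionary or tail $\D$ and a word $w$, let $\D_w=\{w':ww'\in\D\}$. We adjoin the empty word to this set always in the general class, and only when the set is empty in the proper class. Then $\D_w$ is a tail. On streams that begin with $w$ we have $\ell_\D\le|w|+\ell_{\D_w}$, where $\D_w$ is matched against the rest of the stream.

In a lattice family, the overflow constraint depends on the position of the lattice, and each position needs its own Lagrange multiplier. A \emph{weight} is a continuous $1$-periodic function $\omega\ge0$ with $\int_0^1\omega=1$. Define
\begin{equation}\label{Omega}
[s]_v=\min\{y\in h(v+\mathbb Z):y\ge s\}-\frac h2,\qquad
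\Omega^\omega(s)=\int_0^1\omega(v)[s]_v\,dv .
\end{equation}
Equivalently, $\Omega^\omega(s)=h^{-1}\int_s^{s+h}\omega(y/h)(y-h/2)\,dy$. Hence $\Omega^\omega$ has derivative $\omega(s/h)$, and $\Omega^\omega(s)-s$ is $h$-periodic with mean zero.

\emph{In a non-lattice family the only weight is $\omega\equiv1$. Every expression $\omega(\cdot)$ is then read as $1$, the variable $v$ is ignored, and $[s]_v=\Omega^\omega(s)=s$.}

For either class of dictionaries, put
\begin{align}
\Pi^\omega_\theta(\E,s)&=\sum_{j\ge0}\omega(s/h-j\alpha)\,\PP_\theta(\ell_\E>j),\nonumber\\
F^\omega_\theta(s)&=\max_{\text{tails }\E}\big\{\Pi^\omega_\theta(\E,s)-e^{-s}(|\E|-1)\big\},\label{Fdef}\\
G^\omega_\theta(K)&=\int\bar P(K-s)\,F^\omega_\theta(s)\,ds .\nonumber
\end{align}
When $\omega\equiv1$, the quantity $\Pi^\omega_\theta(\E,s)$ is the mean length $\EE_\theta\ell_\E$.

\begin{Lemma}\label{lem:A}
Fix a weight $\omega$. On compact sets of $(\theta,s)$ with $\theta\neq0$, the maximum in (\ref{Fdef}) can be restricted to finitely many tails. There is a positive continuous function $A^\omega(\theta)$, $\theta\ne0$, such that for every real $K$,
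\begin{equation}\label{Adef}
0\le\ln A^\omega-\big(\Omega^\omega(K)-1-G^\omega(K)\big)\le ke^{-K}.
\end{equation}
\end{Lemma}

\begin{proof}
Deleting a word of length $n\geq1$ from a general tail lowers $\Pi^\omega$ by at most $\|\omega\|_\infty np_{\max}^n$. Turning a deepest internal node of a proper tail, at depth $n$, into a leaf lowers it by at most $\|\omega\|_\infty p_{\max}^n$. Either operation saves at least $e^{-s}$. This proves the first claim. It also shows that $F^\omega$ is jointly continuous and vanishes for $s$ near $-\infty$.

Splitting a tail at its first letter gives tails $\E_x$ with $\sum_x(|\E_x|-1)\le|\E|-1$. Conversely, any tails $\E_x$, $x\in\mathcal X$, can be joined below a root to form a tail with $|\E|-1\le k+\sum_x(|\E_x|-1)$. Since $Y/h\equiv\alpha\pmod 1$ in the lattice case, these two operations give
\begin{equation}\label{recursion}
\omega(s/h)-ke^{-s}\le F^\omega(s)-\EE_\theta F^\omega(s-Y)\le\omega(s/h).
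\end{equation}
For every locally bounded measurable $f$ that vanishes near $-\infty$,
\begin{equation}\label{toll}
\int\bar P(K-s)f(s)\,ds=\EE_\theta\int_{K-Y}^Kf(s)\,ds=\int_{-\infty}^K\big(f(s)-\EE_\theta f(s-Y)\big)\,ds .
\end{equation}
By (\ref{recursion}) and (\ref{toll}), the derivative of $\Omega^\omega(K)-G^\omega(K)$ lies in $[0,ke^{-K}]$. So this difference converges as $K\to\infty$, uniformly in $\theta$, and the lemma follows.
\end{proof}

The \emph{branching cost} is
\[
A(\theta)=\sup_\omega A^\omega(\theta).
\]
It is lower semicontinuous. We write $A^1$ for the value at $\omega\equiv1$, and use the subscripts pr and gen for the two classes. In a non-lattice family $A=A^1$, so (\ref{Adef}) determines $\ln A$ to any accuracy through a maximization over finitely many tails. The next result is proved in Appendix \ref{app:A}.

\begin{Proposition}\label{prop:A}
Let $\theta\ne0$ and $p_*=\max_xp_\theta(x)$.
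\begin{enumerate}
\item[(i)] In both classes, $A^1\le A\le\lambda A^1$.
\item[(ii)] $A_{\rm pr}=(k-1)\lambda$.
\item[(iii)] $\ln(1/p_*)\le A_{\rm gen}\le\lambda\min\{k-1,e^H\}$.
\item[(iv)] If $(k-1)jp_*^j>1$ for some integer $j\ge1$, then $A_{\rm gen}<A_{\rm pr}$.
\end{enumerate}
\end{Proposition}

\section{Grafted Mixture Code}\label{sec:code}

A \emph{prior} is a bounded measurable function $g\ge0$ on $\Theta^+$ with positive integral. It need not be normalized, and it does not depend on $M$. The mixture probability and the \emph{budget} of a word $w$ are
\[
q(w)=\int g(\theta)p_\theta(w)\,d\theta,\qquad b(w)=L+\ln q(w).
\]
Write $b_n=b(X^n)$. Each letter lowers the budget by an amount between $\ln(1/p_{\max})$ and $\ln(1/p_{\min})$.

For a fixed threshold $K$, the \emph{stem} is the proper dictionary that stops at time
\[
T=\min\{n:b_n<K\}.
\]
For large $M$ we have $L/C\le T\le CL$, and $b_T\in[K+\ln p_{\min},K)$. A \emph{rule} $\mathcal R$ is a step function $s\mapsto\E_s$, with finitely many steps, from this interval to the tails. The \emph{grafted mixture code} has the dictionary
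\[
\{ww':\ w\text{ is a word of the stem},\ w'\in\E_{b(w)}\}.
\]
This dictionary is complete, and it is proper when the tails belong to the proper class.

\section{Main Result}\label{sec:main}

For a continuous function $c:\Theta\to\mathbb R$, define
\begin{equation}\label{kappa}
\kappa_c(\theta)=\frac{\sqrt{\det J}}{(2\pi H)^{d/2}}
\exp\left\{-\frac cH+\frac{\sigma^2z^2}{2H}+\frac{\mu_3(z^2-1)}{6\sigma^2}-\frac{z^2+d-1}2\right\},
\qquad\I(c)=\int_\Theta\frac{A\kappa_c}H\,d\theta .
\end{equation}
The ratio $\mu_3/\sigma^2$ is bounded. So, by Proposition \ref{prop:A}, the integrand lies between two positive constants on $\Theta\setminus\{0\}$. In particular, there is a unique real constant $c^*$ with $\I(c^*)=1$.

\begin{Theorem}\label{main}
Consider a memoryless exponential family as in Section \ref{sec:problem}, where $\Theta$ is compact with nonempty interior and a boundary of measure zero. Fix $0<\epsilon<1$, one of the two classes of dictionaries, and a continuous $c:\Theta\to\mathbb R$.
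\begin{enumerate}
\item[(a)] If $\I(c)<1$, then for all large $M$ the class contains a dictionary $\D$ with at most $M$ words such that
\begin{equation}\label{target}
R_M(\D,\theta)\le\bar R_M(\theta)+\frac{c(\theta)}{\ln M}\qquad\text{for every }\theta\in\Theta .
\end{equation}
\item[(b)] If $\I(c)>1$, then for all large $M$ the class contains no such dictionary.
\end{enumerate}
Consequently, with the infimum taken over the class,
\begin{equation}\label{minimax}
\inf_{|\D|\le M}\ \sup_{\theta\in\Theta}\left[R_M(\D,\theta)-H-\sigma\sqrt{\frac H{\ln M}}\,Q^{-1}(\epsilon)-\frac d2H\frac{\ln\ln M}{\ln M}\right]=\frac{c^*+o(1)}{\ln M}.
\end{equation}
\end{Theorem}

Equation (\ref{minimax}) follows from (a) and (b), applied to constants on either side of $c^*$. Logarithms in \cite{ik} are to base $2$. Apart from the change of units, this shifts the third term by a constant multiple of $H/\ln M$, which is covered by the freedom in choosing $c$. Proposition \ref{prop:A} gives the following comparison, since the condition in its part (iv) is open in $\theta$.

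\begin{Corollary}
Under the assumptions of Theorem \ref{main}, the two classes have the same first three terms, and $c^*_{\rm gen}\le c^*_{\rm pr}$. The inequality is strict if some interior point of $\Theta$ satisfies $(k-1)jp_*^j>1$ for some integer $j\geq1$.
\end{Corollary}

\begin{Example}
Consider Bernoulli$(p)$ sources with $p\in[p_0,p_1]$, where $0<p_0<p_1<1$. This is a lattice family with $h=|\ln\frac p{1-p}|$. For proper dictionaries, $c^*$ solves
\[
\int_{p_0}^{p_1}\frac{|1-2p|}{\sqrt{2\pi}\,H^{3/2}\,h\,p(1-p)}
\exp\left\{-\frac{c^*}H+\frac{z^2}2\Big(\frac{p(1-p)h^2}H-1\Big)+\frac{z^2-1}6h|1-2p|\right\}dp=1 .
\]
Taking $j=3$ shows that $c^*_{\rm gen}<c^*_{\rm pr}$ whenever $\max\{p_1,1-p_0\}>3^{-1/3}\approx0.693$.
\end{Example}

\section{Preliminary Results}\label{sec:prelim}

Fix $c$ and define the target length
\[
\nu(\theta)=\frac L{\bar R_M(\theta)+c(\theta)/L}.
\]
We say that $\D$ \emph{succeeds at} $\theta$ if $\PP_\theta(\ell_\D>\lfloor\nu\rfloor)\ge1-\epsilon$. By (\ref{rate}), this is equivalent to strict inequality in (\ref{target}) at $\theta$. The definition of $\nu$ gives, uniformly on $\Theta$,
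\[
L-\nu H=\sqrt\nu\,\sigma z\sqrt{\frac{\nu H}L}+\frac d2\ln L+\frac cH+o(1),\qquad
\sqrt{\frac{\nu H}L}=1-\frac{\sigma z}{2\sqrt{HL}}+O\Big(\frac{\ln L}L\Big).
\]
Therefore
\begin{equation}\label{nuIdentity}
\nu H+\sqrt\nu\,\sigma z+\frac d2\ln\nu=L-\frac cH+\frac{\sigma^2z^2}{2H}-\frac d2\ln H+o(1).
\end{equation}

A prior $g$ is \emph{good at} an interior point $\theta$ of $\Theta^+$ if it is positive and continuous near $\theta$. For such $\theta\ne0$, put
\[
\xi_n=nH+\sqrt n\,\sigma z+\frac{\mu_3(z^2-1)}{6\sigma^2},\qquad
\beta_n=L-\xi_n-\frac d2\ln\frac n{2\pi}-\ln\frac{\sqrt{\det J}}g+\frac{z^2+d-1}2 .
\]
Apart from lattice effects, these will be the $(1-\epsilon)$-quantile of $W_n$ and the $\epsilon$-quantile of $b_n$. In a lattice family we also define the \emph{phase}
\[
v_n=(\beta_n+\xi_n)/h-n\alpha .
\]
Let $n-\nu$ and $j$ be $O(\ln^2L)$. Then, locally uniformly in $\theta$,
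\begin{equation}\label{beta}
\beta_n=\ln\frac g{\kappa_c}+H(\nu-n)+o(1),\qquad v_{n-j}=v_n+j\alpha+o(1).
\end{equation}
The first relation follows from (\ref{nuIdentity}). The second holds because $\beta_n+\xi_n$ depends on $n$ only through $-\frac12\ln n$.

For a word $x^n$, let $Z=(nJ)^{-1/2}\sum_{i\le n}(\tau(x_i)-\nabla\psi(\theta))$, and let $\htheta$ maximize $p_\vartheta(x^n)$ over $\vartheta\in\Theta^+$. The word is \emph{typical} for $\theta$ if $|Z|\le\ln n$. A quantity is \emph{negligible} if it is $O(L^{-a})$ for every $a$. By Hoeffding's inequality, the probability that some $X^n$ with $L/C\le n\le CL$ is atypical is negligible, uniformly in $\theta$. The next lemma is the standard Laplace approximation; compare \cite{clarke}.

\begin{Lemma}\label{lem:laplace}
Uniformly over compact sets of points $\theta\neq0$ at which $g$ is good, and over typical words $x^n$ as $n\to\infty$,
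\begin{align}
q(x^n)&=(1+o(1))\,g(\htheta)\,(2\pi/n)^{d/2}\det J(\htheta)^{-1/2}\,p_{\htheta}(x^n),\label{L1}\\
b(x^n)&=\beta_n+\xi_n-W_n+\tfrac12\big(|Z|^2-z^2-d+1\big)+o(1),\label{L2}\\
b(x^nx)&=b(x^n)+\ln p_\theta(x)+o(1),\qquad x\in\mathcal X.\label{L3}
\end{align}
Moreover, for large $n$, all $\theta\in\Theta$ and all words $x^n$, with $C$ independent of $g$,
\begin{equation}\label{L4}
q(x^n)\ge C^{-1}n^{-d/2}\,p_\theta(x^n)\inf_{|\vartheta-\theta|\le n^{-1/2}}g(\vartheta).
\end{equation}
\end{Lemma}

\begin{proof}
For a typical word, $\htheta$ solves $\nabla\psi(\htheta)=\frac1n\sum_i\tau(x_i)$. Hence $\htheta-\theta=(nJ)^{-1/2}Z+O(\ln^2n/n)$. For $\vartheta\in\Theta^+$,
\begin{equation}\label{taylor}
\ln\frac{p_{\htheta}(x^n)}{p_\vartheta(x^n)}=\frac n2(\vartheta-\htheta)^{\mathsf T}J(\htheta)(\vartheta-\htheta)+O(n|\vartheta-\htheta|^3),
\end{equation}
and the left side is at least $n|\vartheta-\htheta|^2/C$. Integrating over $\vartheta$ gives (\ref{L1}). At $\vartheta=\theta$, expression (\ref{taylor}) equals $|Z|^2/2+o(1)$, which gives (\ref{L2}). Applying (\ref{L1}) to the prior $g(\vartheta)p_\vartheta(x)$ gives (\ref{L3}). Finally, for every word, $\ln p_\vartheta(x^n)-\ln p_\theta(x^n)$ is linear in $\vartheta-\theta$ up to $O(n|\vartheta-\theta|^2)$. Jensen's inequality on the ball $|\vartheta-\theta|\le n^{-1/2}$ gives (\ref{L4}).
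\end{proof}

The size of the code depends on the budget left at the end of the stem. The following lemma is an instance of nonlinear renewal theory \cite{lai}, and we include a direct proof.

\begin{Lemma}\label{lem:renewal}
Let $g$ be good at a regular point $\theta$. Under $\PP_\theta$, as $M\to\infty$, $\htheta(X^T)\to\theta$ in probability, and $b_T$ converges in distribution to the law with density $\bar P(K-s)/H$.
\end{Lemma}

\begin{proof}
The first claim follows from typicality. By the renewal theorem \cite[Ch.~XI]{feller}, the probability that the walk $(W_n)$ avoids $(t,t+y]$ tends to $H^{-1}\int_y^\infty\bar P$ as $t\to\infty$.

Fix a large $t$, and let $T'$ be the first time that $b_n<K+t$. Then $b_{T'}=K+t-O(1)$ and $T-T'\le Ct$. By (\ref{L3}), outside a negligible event,
\[
b_{T'+j}=b_{T'}-(W_{T'+j}-W_{T'})+o(1),\qquad j\le Ct .
\]
The walk on the right is independent of $X^{T'}$. The event $b_T<K-y$ says that the budget avoids $[K-y,K)$. For fixed $0<\delta<y/2$, its probability therefore lies, up to $o(1)$, between the probabilities that this walk avoids intervals of lengths $y+2\delta$ and $y-2\delta$ at distance $t-O(1)$. Let $M\to\infty$, then $t\to\infty$, and then $\delta\to0$.
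\end{proof}

The overflow probability is governed by the next lemma, which is proved in Appendix \ref{app:B}.

\begin{Lemma}[Distribution of the Budget]\label{lem:quantile}
Let $g$ be good at a regular point $\theta^*$. Let $\theta=\theta_M\in\Theta$ tend to $\theta^*$ along some sequence $M\to\infty$, and let $n=\nu(\theta)+O(1)$. For every $\delta>0$ and all large $M$ in the sequence, uniformly for $s$ in a bounded set,
\begin{equation}\label{quantile}
\beta_n-[s+\delta]_{v_n}-\delta\le\frac{\sigma\sqrt n}{\varphi(z)}\big(\PP_\theta(b_n\ge s)-1+\epsilon\big)\le\beta_n-[s-\delta]_{v_n}+\delta .
\end{equation}
\end{Lemma}

Lemma \ref{lem:quantile} excludes a null set of parameters, which contains the uniform source. The following lemma covers any small set of parameters at a cost proportional to its volume.

\begin{Lemma}\label{lem:cover}
There is a constant $C_0$ with the following property. Let $E\subset\Theta$ be compact and let $O\subset\Theta^+$ be a nonempty open set containing $E$. For all large $M$, some proper dictionary with at most $C_0M\,\mathrm{vol}(O)$ words succeeds at every $\theta\in E$.
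\end{Lemma}

\begin{proof}
Let $g$ be the indicator of $O$ and let $m=\lfloor\nu\rfloor$. If $\sigma>0$, then $|Y-H|\le\sigma p_{\min}^{-1/2}$, so the Berry--Esseen error for $W_m$ is at most $C/\sqrt m$, uniformly in $\theta$. Since $\sigma$ is bounded above, there is a constant $C$ such that
\[
\PP_\theta\big(W_m\le mH+\sqrt m\,\sigma z+C\big)\ge1-\epsilon
\]
for all $\theta\in\Theta$ and all large $M$. This also holds when $\sigma=0$. For $\theta\in E$ and large $M$, on this event (\ref{L4}) and (\ref{nuIdentity}) give $b_m\ge K$, for a constant $K$ that does not depend on $E$ or $O$. So the stem with threshold $K$ succeeds on $E$. Its words satisfy $q(w)\ge p_{\min}e^K/M$ and $\sum_wq(w)=\mathrm{vol}(O)$, which bounds their number.
\end{proof}

\section{Achievability}\label{sec:ach}

Assume $\I(c)<1$. Fix a small $\eta>0$ and a threshold $K$ with $ke^{-K}\le\eta$. We first design a random code for a small cube of parameters. We then remove the randomness and combine the cubes.

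\subsection{Rule Design}\label{sec:design}

In a lattice family, we multiply the prior by $e^{uh(\theta)}$, where $u\ge0$ is random and independent of everything else. We choose $u$ to have a continuous density on $\mathbb R$, with support so small that $uh\le\eta$ on $\Theta^+$. Let $\omega_v$ be the density of $v+u$ modulo $1$, which is a weight. In a non-lattice family we take $u=0$ and $\omega_v\equiv1$.

For a rule $\mathcal R=(\E_s)$, define
\[
N_\theta=\int\bar P(K-s)\,e^{-s}|\E_s|\,ds,\qquad
V^\omega_\theta=\int\bar P(K-s)\,\Pi^\omega_\theta(\E_s,s)\,ds-\Omega^\omega(K).
\]
The first quantity will determine the size of the code, and the second its overflow probability. For a random rule, the same symbols denote the averages. By dominated convergence, $N_\theta$ and $V_\theta^{\omega_v}$ are continuous in $(\theta,v)$ for $\theta\neq0$.

\begin{Lemma}\label{lem:rule}
For each nonzero $\theta_0\in\Theta$ there is a random rule, taking finitely many values, such that
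\[
\min_vV^{\omega_v}_{\theta_0}\ge\ln\frac{N_{\theta_0}}{A(\theta_0)}-2\eta .
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:A}, step functions attain (\ref{Fdef}) to any uniform accuracy on a bounded interval. So, for every weight $\omega$,
\begin{equation}\label{bestRule}
\sup_{\mathcal R}\,(V^\omega-N)=G^\omega(K)-\Omega^\omega(K)-(k-1)e^{-K}\ge-1-\ln A-\eta .
\end{equation}
We claim that some random rule has $V^{\omega_v}-N>-1-\ln A-2\eta$ for every $v$. In a non-lattice family this is immediate from (\ref{bestRule}).

In a lattice family, suppose that the claim fails. In the space of continuous functions on $\mathbb R/\mathbb Z$, the convex hull of the functions $v\mapsto V^{\omega_v}-N$ is then disjoint from the open convex set of functions that exceed $-1-\ln A-2\eta$ everywhere. The Hahn--Banach theorem separates these two sets by a nonzero measure $\gamma$. The second set is closed under adding nonnegative functions, so we may take $\gamma$ to be a probability measure. Thus every rule satisfies
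\[
\int(V^{\omega_v}-N)\,\gamma(dv)\le-1-\ln A-2\eta .
\]
Since $V^\omega$ is linear in $\omega$, this contradicts (\ref{bestRule}) for the weight $\int\omega_v\,\gamma(dv)$. The claim is proved, and the lemma follows from $N-1\ge\ln N$.
\end{proof}

Let $\theta_0\ne0$ be an interior point of $\Theta$. Take the rule of Lemma \ref{lem:rule}, and put $\Gamma=e^{4\eta}\kappa_c(\theta_0)A(\theta_0)/N_{\theta_0}$. By continuity, and by the lower semicontinuity of $A$, every sufficiently small closed cube $B$ centered at $\theta_0$ satisfies
\begin{equation}\label{cube}
\ln\frac\Gamma{\kappa_c(\theta)}+\min_vV_\theta^{\omega_v}\ge\eta,\qquad
\Gamma N_\theta\le e^{5\eta}A(\theta)\kappa_c(\theta),\qquad\theta\in B .
\end{equation}
The random code for $B$ is the grafted mixture code with this rule and the prior $g_u=\Gamma e^{uh}\mathbf 1_B$.

For fixed $u$ and a fixed rule, the identity $1=Mq(w)e^{-b(w)}$ shows that the number of words is
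\[
M\int g_u(\theta)\,\EE_\theta\big[e^{-b_T}|\E_{b_T}|\big]\,d\theta .
\]
By Lemma \ref{lem:renewal}, bounded convergence and (\ref{cube}), the mean size of the random code is therefore at most
\begin{equation}\label{size}
\big(e^{6\eta}+o(1)\big)\,M\int_B\frac{A\kappa_c}H\,d\theta .
\end{equation}

\subsection{Coding Rate Analysis}

Let $\theta=\theta_M$ tend to a regular interior point of $B$, and let $m=\lfloor\nu(\theta)\rfloor$. In this subsection $\PP$ includes the randomness of the code. The quantities $\beta_n$ and $v_n$ refer to the prior $\Gamma\mathbf 1_B$, while $b_n$ and $T$ refer to $g_u$.

By (\ref{L2}), the factor $e^{uh}$ adds $uh+o(1)$ to the budget of a typical word, uniformly in $u$. Also $[s-uh]_v=[s]_{v+u}-uh$. We average (\ref{quantile}) over $u$ and let $\delta\to0$. Since the functions $\Omega^{\omega_v}$ are uniformly Lipschitz, we obtain, for $n=m+O(1)$,
\begin{equation}\label{smoothed}
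\frac{\sigma\sqrt m}{\varphi(z)}\big(\PP(b_n\ge s)-1+\epsilon\big)=\beta_n+h\,\EE u-\Omega^{\omega_{v_n}}(s)+o(1).
\end{equation}
Taking differences, the probability that $b_n$ lies in a bounded interval is $\varphi(z)/(\sigma\sqrt m)$ times the integral of $\omega_{v_n}(s/h)$ over that interval, up to $o(m^{-1/2})$.

Fix $j\ge0$ and $a<a'\le K$, and put $n=m-j-1$. The event $\{T=m-j,\ b_T\in[a,a')\}$ equals $\{b_n\ge K,\ b_{n+1}\in[a,a')\}$. By (\ref{L3}), $b_{n+1}=b_n+\ln p_\theta(X_{n+1})+o(1)$ outside a negligible event, and $X_{n+1}$ is independent of $b_n$. Hence
\begin{align}
\frac{\sigma\sqrt m}{\varphi(z)}\,\PP\big(T=m-j,\ b_T\in[a,a')\big)
&=\int_a^{a'}\bar P(K-s)\,\omega_{v_n}(s/h+\alpha)\,ds+o(1)\nonumber\\
&=\int_a^{a'}\bar P(K-s)\,\omega_{v_m}(s/h-j\alpha)\,ds+o(1),\label{crossing}
\end{align}
where the last step uses $v_n=v_m+(j+1)\alpha+o(1)$ from (\ref{beta}).

The segment length $\ell$ exceeds $m$ in two disjoint ways. Either $b_m\ge K$, or $T=m-j$ for some $j\geq0$ and the tail matches more than $j$ further letters. Only boundedly many $j$ contribute, and the further letters are independent of the past. Summing (\ref{crossing}) over $j$ and over the steps of the rule, and adding (\ref{smoothed}), we get
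\begin{equation}\label{margin}
\frac{\sigma\sqrt m}{\varphi(z)}\big(\PP(\ell>m)-1+\epsilon\big)=\beta_m+h\,\EE u+V_\theta^{\omega_{v_m}}+o(1)\ge\eta+o(1).
\end{equation}
The inequality follows from (\ref{beta}) and (\ref{cube}), since $m\le\nu$ and $u\ge0$.

\subsection{Dictionary Assembly}

We remove the randomness by a concentration argument in the spirit of \cite{ahlswede}, letting the first source letters select the code. Put $r=\lceil\sqrt L\rceil$. For large $M$, every word of the random code has length between $r$ and $CL$. For each $x^r\in\mathcal X^r$, draw an independent copy of the code and keep only its words that begin with $x^r$. The result is a dictionary of the same class, with the same mean size.

For this dictionary, $\PP_\theta(\ell>m)$ is a sum of independent terms with ranges $[0,p_\theta(x^r)]$. Its mean is the probability $\PP(\ell>m)$ for the random code. Since $\sum_{x^r}p_\theta(x^r)^2\le p_{\max}^r$, Hoeffding's inequality bounds the probability of a deviation larger than $1/L$ by $2\exp(-2p_{\max}^{-r}/L^2)$. We take a union bound over $m\le CL$ and over an $L^{-3}$-net of $\Theta$. The functions $\theta\mapsto\PP_\theta(\ell>m)$ are $CL$-Lipschitz. So, with probability tending to one, the deviation is at most $2/L$ for all $m$ and all $\theta\in\Theta$.

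By (\ref{size}) and Markov's inequality, the size is at most $e^{7\eta}M\int_BA\kappa_c/H$ with probability bounded away from zero. Fix a realization $\D^B$ with both properties. The margin in (\ref{margin}) is of order $L^{-1/2}$. Therefore, whenever $\theta_M$ tends to a regular interior point of $B$, the dictionary $\D^B$ succeeds at $\theta_M$ for large $M$.

By Vitali's covering theorem, finitely many disjoint cubes of the kind constructed in Section \ref{sec:design} cover $\Theta$ up to a set of volume $\eta$. We merge their dictionaries. In the general class we take the union of the words, and in the proper class the union of the internal nodes of the trees. In both cases the size is at most the sum of the sizes, and the segment length is the maximum of the segment lengths.

Let $E_\infty$ be the set of limit points, as $M\to\infty$, of parameters at which the merged dictionary does not succeed. This set is compact and contains no regular interior point of any cube, so its volume is at most $\eta$. Choose a compact neighborhood $E$ of $E_\infty$ in $\Theta$ and a nonempty open set $O\supset E$ of volume at most $2\eta$. For large $M$, all failures lie in $E$. Merging in the dictionary of Lemma \ref{lem:cover} gives a dictionary that succeeds on all of $\Theta$. Its size is at most
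\[
\big(e^{7\eta}\I(c)+2C_0\eta\big)M,
\]
which is less than $M$ for small $\eta$. This proves Theorem \ref{main}(a).

\section{Converse}\label{sec:conv}

Assume that $\I(c)>1$ and that, for infinitely many $M$, a dictionary $\D$ in the class has at most $M$ words and satisfies (\ref{target}). Replace $c$ by a polynomial that is strictly larger on $\Theta$ and still has $\I(c)>1$. Then $\nu$ is smooth away from $0$, and $\D$ succeeds at every point of $\Theta$.

For an integer $m$, let $\Sigma_m=\{\theta\in\Theta:\nu(\theta)=m\}$. We use only the constraints
\begin{equation}\label{constraint}
\PP_\theta(\ell_\D>m)\ge1-\epsilon,\qquad\theta\in\Sigma_m .
\end{equation}
Let $d\Lambda$ denote surface measure on $\Sigma_m$ divided by $|\nabla\nu|$. For $d=1$, surface measure means counting measure. The following lemma is proved in Appendix \ref{app:C}.

\begin{Lemma}\label{lem:surface}
Fix a prior $g$ and a threshold $K$. Let $S$ be a compact set of nonzero interior points of $\Theta$ at which $g$ is good.
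\begin{enumerate}
\item[(a)] Let $f(\theta,v)$ be bounded, measurable, almost everywhere continuous, $1$-periodic in $v$, and zero for $\theta\notin S$. In a non-lattice family, let $f$ not depend on $v$. Then
\[
\sum_m\int_{\Sigma_m}f(\theta,v_m(\theta))\,d\Lambda\to\int\!\!\int_0^1f(\theta,v)\,dv\,d\theta .
\]
\item[(b)] Let $w$ be a word of the stem, let $0\le j\le\ln^2L$, and let $m=|w|+j$. Let $\Sigma(w,j)$ be the set of $\theta\in\Sigma_m\cap S$ for which $w$ is typical. Uniformly in $w$ and $j$,
\begin{equation}\label{slab}
\int_{\Sigma(w,j)}\frac{g\,\sigma\sqrt m}{H\varphi(z)}\,p_\theta(w)\,d\Lambda\le(1+o(1))\,q(w).
\end{equation}
In a lattice family we also have, uniformly on $\Sigma(w,j)$ and with $\htheta=\htheta(w)$,
\begin{equation}\label{phaseMatch}
v_m(\theta)\equiv b(w)/h(\htheta)-j\alpha(\htheta)+o(1)\pmod1 .
\end{equation}
\end{enumerate}
\end{Lemma}

We compare $\D$ with the stem of a suitable prior. The constraints force $\D$ to parse beyond the stem with a certain probability, and the size of $\D$ limits this probability.

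\medskip\noindent\textbf{Step 1: the prior.}
By Lindel\"of's theorem, $A$ is the supremum of countably many of the continuous functions $A^\omega$. By monotone convergence, the integral $\I(c)$ still exceeds $1$ when $A$ is replaced by the maximum of finitely many of them. This maximum is continuous away from $0$. Hence we can choose finitely many disjoint closed cubes in $\operatorname{int}\Theta\setminus\{0\}$, and one weight for each cube, such that the prior
\[
g=A^\omega\kappa_c\ \text{ on the cubes},\qquad g=0\ \text{ elsewhere},
\]
satisfies $\int g/H>1+\delta_0$ for some $\delta_0>0$. From now on, $\omega$ denotes the weight of the cube that contains the parameter in question. Fix a small $\eta>0$, and take the stem of $g$ with a threshold $K$ such that $ke^{-K}\le\eta$.

\medskip\noindent\textbf{Step 2: what the constraints require.}
By (\ref{beta}), $\beta_m=\ln A^\omega+o(1)$ on $\Sigma_m$ inside the cubes. Consider the inequality
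\begin{equation}\label{stemBound}
\frac{\sigma\sqrt m}{\varphi(z)}\big(\PP_\theta(T>m)-1+\epsilon\big)\le\ln A^\omega-[K-\eta]_{v_m}+2\eta,\qquad\theta\in\Sigma_m .
\end{equation}
The limit points, as $M\to\infty$, of parameters in the cubes at which it fails form a closed set. By Lemma \ref{lem:quantile}, this set has measure zero. So we can choose a continuous function $0\le\zeta\le1$ with $\int\zeta g/H>1+\delta_0$, whose compact support $S$ avoids this set and lies in the interiors of the cubes. For large $M$, (\ref{stemBound}) holds on $\Sigma_m\cap S$ for every $m$. Define
\[
U_M=\sum_m\int_{\Sigma_m}\zeta\,\omega(v_m)\,\frac{g\,\sigma\sqrt m}{H\varphi(z)}\,\PP_\theta(T\le m<\ell_\D)\,d\Lambda .
\]
We have $\PP_\theta(T\le m<\ell_\D)\ge\PP_\theta(\ell_\D>m)-\PP_\theta(T>m)$. Hence (\ref{constraint}), (\ref{stemBound}), Lemma \ref{lem:surface}(a) and (\ref{Omega}) give
\begin{equation}\label{lowerU}
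U_M\ge\int\frac{\zeta g}H\big(\Omega^\omega(K-\eta)-\ln A^\omega-2\eta\big)\,d\theta+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: what the dictionary can supply.}
Let $w$ range over the words of the stem. These words are prefix-free, so the tails $\D_w$ contain at most $M$ nonempty words in total. In particular,
\begin{equation}\label{count}
\sum_w(|\D_w|-1)\le M .
\end{equation}
Moreover,
\begin{equation}\label{decompose}
\PP_\theta(T\le m<\ell_\D)\le\sum_{w:\,|w|\le m}p_\theta(w)\,\PP_\theta\big(\ell_{\D_w}>m-|w|\big).
\end{equation}

Let $\theta\in S$. Atypical words $w$ contribute a negligible amount to (\ref{decompose}). So do matches with words of $\D_w$ longer than $\ln^2L$. Indeed, (\ref{L4}) gives $p_\theta(w)\le CL^{d/2}e^K/M$, so these matches contribute at most $CL^{d/2}e^Kp_{\max}^{\ln^2L}$ in total. The total $\Lambda$-mass of $S$ is bounded by Lemma \ref{lem:surface}(a), so both contributions to $U_M$ are $o(1)$.

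In the remaining terms, $j=m-|w|\le\ln^2L$ and $|\theta-\htheta(w)|=O(\ln L/\sqrt L)$. The remaining matches depend on at most $\ln^2L$ letters. Their probability changes by a factor $1+o(1)$ when $\theta$ is replaced by $\htheta=\htheta(w)$, so it is at most $(1+o(1))\PP_{\htheta}(\ell_{\D_w}>j)$. We integrate over $\theta$ for each pair $(w,j)$, using Lemma \ref{lem:surface}(b) and the uniform continuity of $\zeta$ and the weights. Summing over $j$ gives
\begin{equation}\label{supply}
U_M\le\sum_wq(w)\Big[\zeta(\htheta)\,\Pi^\omega_{\htheta}\big(\D_w,b(w)\big)+o(1)\,\EE_{\htheta}\ell_{\D_w}\Big]+o(1).
\end{equation}
Here the sum runs over those $w$ for which $\htheta$ lies in the cubes, and the error terms are uniform.

Since $q(w)e^{-b(w)}=1/M$, the definition (\ref{Fdef}) gives
\begin{equation}\label{charge}
q(w)\,\Pi^\omega_{\htheta}\big(\D_w,b(w)\big)\le q(w)\,F^\omega_{\htheta}(b(w))+\frac{|\D_w|-1}M .
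\end{equation}
For $\omega\equiv1$, this inequality and (\ref{count}) show that $\sum_wq(w)\EE_{\htheta}\ell_{\D_w}$ is bounded. Substituting (\ref{charge}) into (\ref{supply}), and using (\ref{count}) and $\zeta\le1$, we obtain
\begin{align}
U_M&\le1+\int g(\theta)\,\EE_\theta\big[\zeta(\htheta(X^T))\,F^\omega_{\htheta(X^T)}(b_T)\big]\,d\theta+o(1)\nonumber\\
&=1+\int\frac{\zeta g}H\,G^\omega(K)\,d\theta+o(1),\label{upperU}
\end{align}
where (\ref{upperU}) follows from Lemma \ref{lem:renewal} and bounded convergence.

\medskip\noindent\textbf{Step 4: comparison.}
By (\ref{Adef}), $\Omega^\omega(K)-\ln A^\omega-G^\omega(K)\ge1-\eta$. Also $\Omega^\omega(K-\eta)\ge\Omega^\omega(K)-\eta\|\omega\|_\infty$. For small $\eta$, the bounds (\ref{lowerU}) and (\ref{upperU}) therefore imply
\[
(1-C\eta)(1+\delta_0)\le1,
\]
where $C$ depends only on the weights. The weights and $\delta_0$ were chosen before $\eta$, so this fails when $\eta$ is small enough. This proves Theorem \ref{main}(b).

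\section{Conclusion}\label{sec:concl}

We determined the fourth-order minimax $\epsilon$-coding rate of V-F length codes for finite-alphabet memoryless exponential families whose parameter set is compact, with nonempty interior and a boundary of measure zero. Properness of the dictionary has no effect before this order, and it enters only through the branching cost. The cost is explicit for proper dictionaries. For general dictionaries we have a variational formula but no closed form. Our results concern the first parsed segment, as in \cite{ik}. Successive segments of a non-proper code can be dependent, and their long-run rate remains to be studied, as do sources with memory.

\begin{appendices}

\section{Proof of Proposition \ref{prop:A}}\label{app:A}

\noindent\textbf{Part (i).}
Only the upper bound in the lattice case needs proof. Let $t$ be uniform on $[\ln\lambda-h/2,\ \ln\lambda+h/2]$. Averaging over $t$ gives
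\[
\EE e^{-t}=1,\qquad\EE\,\Pi^\omega(\E,s+t)=\EE_\theta\ell_\E,\qquad\EE\,\Omega^\omega(K+t)=K+\ln\lambda .
\]
Hence $\EE F^\omega(s+t)\ge F^1(s)$, and so $\EE G^\omega(K+t)\ge G^1(K)$. Letting $K\to\infty$ in (\ref{Adef}) gives $A^\omega\le\lambda A^1$.

\medskip\noindent\textbf{Part (ii).}
Put $\rho(s)=\omega(s/h)-(k-1)e^{-s}$. Each internal node of a proper tail adds $k-1$ words. So the objective in (\ref{Fdef}) equals $\sum_wp_\theta(w)\rho(s+\ln p_\theta(w))$, summed over the internal nodes. It is at most
\[
f(s)=\sum_{\text{all words }w}p_\theta(w)\,\rho^+(s+\ln p_\theta(w)),
\]
and $f(s)-\EE_\theta f(s-Y)=\rho^+(s)$. By (\ref{toll}),
\begin{equation}\label{Gproper}
G_{\rm pr}^\omega(K)\le\int_{-\infty}^K\rho^+(s)\,ds .
\end{equation}
For $\omega\equiv1$, the words with a positive term form a tree, so equality holds. The integral is then $K-\ln(k-1)-1+o(1)$, which gives $A^1_{\rm pr}=k-1$. This settles the non-lattice case, and by part (i) it gives $A_{\rm pr}\le(k-1)\lambda$ in the lattice case.

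For the reverse inequality, (\ref{Gproper}) and (\ref{Adef}) give, for any $s_0$,
\begin{equation}\label{dualBound}
\ln A_{\rm pr}^\omega\ge\Omega^\omega(s_0)-1+\int_{s_0}^\infty\min\{\omega(s/h),(k-1)e^{-s}\}\,ds-\int_{-\infty}^{s_0}\rho^+(s)\,ds .
\end{equation}
Choose $s_0$ with $(k-1)e^{-s_0}=h/(1-e^{-h})$. Let $\omega_*$ be the periodic function with $\omega_*(s/h)=(k-1)e^{-s}$ on $[s_0,s_0+h)$. It has mean one and is a bounded almost everywhere limit of weights. The right side of (\ref{dualBound}) is continuous under such limits.

For $\omega_*$, we have $\rho\le0$ below $s_0$ and $\rho\ge0$ above $s_0$. So the last integral in (\ref{dualBound}) vanishes, and the first equals $h+h/(e^h-1)$. Direct integration gives $\Omega^{\omega_*}(s_0)=s_0-h/2+1-h/(e^h-1)$. Hence
\[
\ln A_{\rm pr}\ge s_0+h/2=\ln\big((k-1)\lambda\big).
\]

\medskip\noindent\textbf{Part (iii).}
By part (i), it suffices to bound $A^1_{\rm gen}$. Adjoining the empty word to a proper tail shows that $F^1_{\rm gen}(s)\ge F^1_{\rm pr}(s)-e^{-s}$. Hence $A^1_{\rm gen}\le k-1$.

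Next, take the tail consisting of the empty word and all words with $p_\theta(w)>e^{-s}$. It is closed under taking prefixes, so its objective is $f(s)=\sum_{|w|\ge1}(p_\theta(w)-e^{-s})^+$. Here $f(s)-\EE_\theta f(s-Y)=\EE_\theta(1-e^{Y-s})^+$. By (\ref{toll}), $G^1_{\rm gen}(K)\ge K-H-1+o(1)$, and so $A^1_{\rm gen}\le e^H$.

Finally, a word of length $j$ adds at most $jp_*^j\le1/(e\ln(1/p_*))$ to the mean length. So $F^1_{\rm gen}(s)=0$ for $s\le K:=1+\ln\ln(1/p_*)$. At this $K$, (\ref{Adef}) gives $A^1_{\rm gen}\ge\ln(1/p_*)$.

\medskip\noindent\textbf{Part (iv).}
Start from the optimal proper tail for $\omega\equiv1$, whose internal nodes are the words with $p_\theta(w)>(k-1)e^{-s}$. Adjoin the empty word. For each leaf $w$ with $jp_*^jp_\theta(w)>e^{-s}$, also add the word formed by $w$ followed by $j$ copies of a most likely letter. This gives
\[
F^1_{\rm gen}(s)\ge F^1_{\rm pr}(s)-e^{-s}+f(s),\qquad f(s)=\sum_{\text{leaves }w}\big(jp_*^jp_\theta(w)-e^{-s}\big)^+ .
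\]
For $s\le\ln(k-1)$, the only leaf is the empty word. For larger $s$, the root is internal and $f(s)=\EE_\theta f(s-Y)$. By (\ref{toll}), for every $K\ge\ln(k-1)$,
\[
\int\bar P(K-s)f(s)\,ds=\int\bar P(y)\Big(jp_*^j-\frac{e^y}{k-1}\Big)^+dy .
\]
The right side is positive by hypothesis. Hence $A^1_{\rm gen}<k-1$, and parts (i) and (ii) give $A_{\rm gen}<A_{\rm pr}$.

\section{Proof of Lemma \ref{lem:quantile}}\label{app:B}

\noindent\textbf{Edgeworth expansion.}
We use the expansion
\begin{equation}\label{edgeworth}
\PP_\theta(W_n\le nH+\sigma\sqrt n\,y)=1-Q(y)+\frac{\mu_3}{6\sigma^3\sqrt n}(1-y^2)\varphi(y)+o(n^{-1/2}).
\end{equation}
In a non-lattice family it holds uniformly in $y$. In a lattice family it holds uniformly over thresholds midway between consecutive points of $h(n\alpha+\mathbb Z)$. For fixed $\theta$, this is \cite[Sec.~XVI.4, Theorems 1 and 2]{feller}. We check that the proof also applies when $\theta\to\theta^*$.

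In the lattice case, add to $W_n$ an independent variable uniform on $[-h/2,h/2]$. This does not change the distribution function at the midpoints. By Esseen's smoothing inequality, for any fixed $t_0$ the error in (\ref{edgeworth}) is at most
\[
\frac C{t_0\sqrt n}+\int_{|t|\le t_0}\frac{|D_n(t)|}{|t|}\,dt,
\]
where $D_n$ is the difference of the Fourier transforms of the two sides, in the scale of $W_n$. For $|t|\le t_1$ with $t_1$ small, Taylor expansion gives $|D_n(t)|\le C(t^2+nt^4+n^2t^6)e^{-nt^2/C}$, which contributes $O(1/n)$.

Now let $t_1\le|t|\le t_0$. In the non-lattice case, $|\EE_\theta e^{itY}|$ stays away from $1$ for $\theta$ near $\theta^*$, so the contribution is exponentially small. In the lattice case, the same holds away from the nonzero multiples $t'$ of $2\pi/h$. Near each $t'$, the transform of the smoothed variable is at most $C|t-t'|e^{-n(t-t')^2/C}$ in modulus, which contributes $O(1/n)$. Since $t_0$ is arbitrary, (\ref{edgeworth}) follows.

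In particular, for thresholds $x_n=\xi_n+O(1)$, taken at midpoints in the lattice case,
\begin{equation}\label{linear}
\PP_\theta(W_n\le x_n)=1-\epsilon+\frac{\varphi(z)}{\sigma\sqrt n}\big(x_n-\xi_n+o(1)\big).
\end{equation}
Note also that $\beta_n=O(1)$ by (\ref{beta}), and that $W_n-nH=\sigma\sqrt n\,\langle\mathbf e,Z\rangle$ for the unit vector $\mathbf e=-J^{1/2}\theta/\sigma$.

\medskip\noindent\textbf{Lattice families.}
Put $b_n'=\beta_n+\xi_n-W_n$, which takes values in $h(v_n+\mathbb Z)$. For typical words, (\ref{L2}) gives $b_n-b_n'=(Z^2-z^2)/2+o(1)=O(\ln^2n)$. If $|b_n'|\le\ln^3n$, then $Z^2=(W_n-nH)^2/(n\sigma^2)=z^2+o(1)$, so the difference is $o(1)$. Up to negligible events, therefore,
\[
\{b_n'\ge s+\delta\}\subset\{b_n\ge s\}\subset\{b_n'\ge s-\delta\}.
\]
For any $s'$, the event $\{b_n'\ge s'\}$ equals $\{W_n\le\xi_n+\beta_n-[s']_{v_n}\}$, and this threshold is a midpoint. Now (\ref{linear}) gives (\ref{quantile}).

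\medskip\noindent\textbf{Non-lattice families.}
It suffices to prove that, for every sequence $x_n=\xi_n+O(1)$,
\begin{equation}\label{quadratic}
\frac{\sigma\sqrt n}{\varphi(z)}\,\PP_\theta\big(0<W_n-x_n\le|Z|^2/2\big)\to\frac{z^2+d-1}2 .
\end{equation}
Indeed, adding (\ref{linear}) gives the expansion of $\PP_\theta(W_n-|Z|^2/2\le x_n)$. Then (\ref{quantile}) follows from (\ref{L2}) on taking $x_n=\xi_n+\beta_n-s\pm\delta-(z^2+d-1)/2$.

Let $\mathsf N$ be a standard normal vector conditioned on $\langle\mathbf e(\theta^*),\mathsf N\rangle=z$. We first show that, for bounded Lipschitz $f$ and $a<a'$,
\begin{equation}\label{joint}
\sigma\sqrt n\,\EE_\theta\big[f(Z)\mathbf 1\{a<W_n-x_n\le a'\}\big]\to(a'-a)\,\varphi(z)\,\EE f(\mathsf N).
\end{equation}
By the Berry--Esseen theorem, a sum of $n'$ copies of $Y$ falls in any unit interval with probability at most $C/\sqrt{n'}$. Fix $0<t<1/2$ and write $Z=Z'+Z''$, where $Z''$ collects the last $\lfloor tn\rfloor$ summands. Conditioning on those letters shows that replacing $f(Z)$ by $f(Z')$ changes the left side of (\ref{joint}) by at most $C\,\EE|Z''|\le C\sqrt t$.

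After this replacement, condition on the earlier letters and apply (\ref{edgeworth}) to the last $\lfloor tn\rfloor$ letters. By the central limit theorem for $Z'$, the modified left side converges to
\[
(a'-a)\,\EE\left[f(\mathsf N')\,\frac1{\sqrt t}\,\varphi\Big(\frac{z-\langle\mathbf e(\theta^*),\mathsf N'\rangle}{\sqrt t}\Big)\right],
\]
where $\mathsf N'$ is centered normal with covariance $1-t$ times the identity. Letting $t\to0$ proves (\ref{joint}).

Next, for integers $j\ge1$,
\begin{equation}\label{tailBound}
\sqrt n\,\PP_\theta\big(j<W_n-x_n\le j+1,\ |Z|^2\ge2j\big)\le Ce^{-j/C}.
\end{equation}
To see this, split the sample into two halves. One half must contribute a vector of norm at least $\sqrt{j/2}$ to $Z$, which has probability at most $Ce^{-j/C}$ by Hoeffding's inequality. Given that half, the other half places $W_n$ in the required interval with probability at most $C/\sqrt n$.

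By (\ref{joint}), the left side of (\ref{quadratic}), with $|Z|^2/2$ replaced by $\min\{|Z|^2/2,j\}$, converges to $\EE\min\{|\mathsf N|^2/2,j\}$. By (\ref{tailBound}), we may let $j\to\infty$. Since $\EE|\mathsf N|^2=z^2+d-1$, this proves (\ref{quadratic}).

\section{Proof of Lemma \ref{lem:surface}}\label{app:C}

By the definition of $\nu$ and (\ref{gradH}), uniformly near $S$,
\begin{equation}\label{nuExp}
\nu=\frac LH-\frac{z\sigma\sqrt L}{H^{3/2}}+O(\ln L),\qquad\nabla\nu=\frac{LJ\theta}{H^2}+O(\sqrt L).
\end{equation}

\medskip\noindent\textbf{Part (a).}
By the portmanteau theorem, it suffices to treat continuous $f$ supported in a small neighborhood of $S$. First let $f$ depend only on $\theta$. Use polar coordinates with radius $\varrho$. By (\ref{nuExp}), $L^{-1}\partial_\varrho\nu$ converges uniformly to the positive continuous function $\sigma^2/(\varrho H^2)$. So consecutive surfaces $\Sigma_m$ cross a ray at spacing $(1+o(1))/\partial_\varrho\nu$. In these coordinates, $d\Lambda$ is $\varrho^{d-1}/\partial_\varrho\nu$ times the angular measure. The sum over $m$ is therefore a Riemann sum along each ray, and it converges to $\int f\,d\theta$. This settles the non-lattice case.

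In the lattice case, by Fej\'er's theorem it remains to show that the sum tends to zero for functions $f_0(\theta)e^{2\pi ilv}$, where $f_0$ is continuous and $l$ is a nonzero integer. We work on each side of $0$ separately, where $\Sigma_m$ is a single point $\theta_m$ and $\theta_{m+1}-\theta_m=O(1/L)$. For a continuous function $f_1$ that does not depend on $M$,
\[
v_m(\theta)=\frac{L-\frac12\ln m+f_1(\theta)}{h(\theta)}-m\alpha(\theta).
\]
By (\ref{alphaPrime}), the derivative of $L/h-m\alpha$ is $(L-mH)(1/h)'$, which is $O(\sqrt L)$ between $\theta_m$ and $\theta_{m+1}$. Hence
\[
v_{m+1}(\theta_{m+1})-v_m(\theta_m)=-\alpha(\theta_m)+o(1).
\]
Shift the summation index by $j=0,\dots,n_0-1$ and average the $n_0$ resulting expressions. By the case already proved, the upper limit of the modulus of the sum is at most
\[
\int|f_0(\theta)|\,\Big|\frac1{n_0}\sum_{j<n_0}e^{-2\pi ilj\alpha(\theta)}\Big|\,d\theta .
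\]
Since $\alpha$ is irrational almost everywhere, this tends to zero as $n_0\to\infty$.

\medskip\noindent\textbf{Part (b).}
Let $n=|w|$, and assume that $\Sigma(w,j)$ is nonempty. This set lies in a ball of radius $C\ln L/\sqrt L$ about $\htheta$. In the proof of (\ref{slab}), we evaluate $H$, $\sigma$ and $J$ at $\htheta$. Since $b(w)=O(1)$ and $-\ln p_{\htheta}(w)=nH$, equation (\ref{L1}) gives $nH=L+O(\ln L)$.

Introduce coordinates $(a,y)$ by
\[
\theta=\htheta+(nJ)^{-1/2}(a\mathbf e+y),\qquad\mathbf e=J^{1/2}\htheta/\sigma,\qquad y\perp\mathbf e .
\]
Throughout the ball, (\ref{nuExp}) and (\ref{taylor}) give
\begin{gather*}
\nu(\theta)=n+(a-z)\frac{\sigma\sqrt n}H+O(\ln^2L),\qquad
\partial_a\nu=(1+o(1))\frac{\sigma\sqrt n}H,\\
p_\theta(w)=(1+o(1))\,p_{\htheta}(w)\,e^{-(a^2+|y|^2)/2}.
\end{gather*}
So, within the ball, $\Sigma_m$ is a graph over $y$, on which $a=z+o(1)$ and $d\Lambda=n^{-d/2}(\det J)^{-1/2}\,dy/\partial_a\nu$. Extending the integral to all $y$, we obtain
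\[
\int_{\Sigma(w,j)}p_\theta(w)\,d\Lambda\le(1+o(1))\,p_{\htheta}(w)\Big(\frac{2\pi}n\Big)^{d/2}\frac1{\sqrt{\det J}}\cdot\frac{H\varphi(z)}{\sigma\sqrt n}.
\]
The functions $g$, $\sigma$ and $H$ vary by a factor $1+o(1)$ on the ball, and $m/n\to1$. Comparison with (\ref{L1}) gives (\ref{slab}).

Finally, let the family be lattice and let $\theta\in\Sigma(w,j)$. By (\ref{beta}), $\beta_n=O(\ln^2L)$. Since $b(w)=O(1)$, equation (\ref{L2}) gives $W_n-\xi_n=O(\ln^2L)$, and hence $Z^2=z^2+o(1)$. Applying (\ref{L2}) and (\ref{beta}) again,
\[
b(w)/h(\theta)\equiv v_n(\theta)+o(1)\equiv v_m(\theta)+j\alpha(\theta)+o(1)\pmod1 .
\]
Since $(1+j)|\theta-\htheta|=o(1)$, we may replace $\theta$ by $\htheta$ in $h$ and $\alpha$. This proves (\ref{phaseMatch}).

\end{appendices}
\end{document}
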